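# A short proof of convergence of the proximal point method for equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the theorem of Iusem and Sosa on the proximal point method for equilibrium problems. It concerns solvable problems whose bifunction is pseudomonotone and $\theta$-undermonotone and has the usual convexity and semicontinuity properties. For bounded regularization parameters larger than $\theta$, the iterates are well defined, bounded and asymptotically solving. They converge weakly to a solution if the bifunction is also monotone, or weakly upper semicontinuous in its first argument. The difficult point is the existence of the iterates. We prove it in the manner of the projection theorem, by showing that a minimizing sequence yields a Cauchy sequence. This step needs no fixed point or minimax theorem, compactness, coercivity estimate, conjugate function or monotone operator.

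**Keywords:** Equilibrium problems, proximal point method, pseudomonotone bifunctions, resolvents.

**Mathematics Subject Classification:** 90C33, 47H05, 47J25.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. The basic conditions on a bifunction $f:K\times K\to\mathbb R$ are:

**P1:** $f$ vanishes on the diagonal of $K\times K$.

**P2:** Each function $f(\cdot,y)$, $y\in K$, is upper semicontinuous.

**P3:** Each function $f(x,\cdot)$, $x\in K$, is convex and lower semicontinuous.

A point $x^*\in K$ solves the equilibrium problem $\mathrm{EP}(f,K)$ if $f(x^*,y)\ge0$ for every $y\in K$. We write $S(f,K)$ for the set of such points. Variational inequalities correspond to $f(x,y)=\langle T(x),y-x\rangle$, and convex minimization to $f(x,y)=h(y)-h(x)$.

The proximal point method for monotone operators [15] was carried over to monotone equilibrium problems by Moudafi [13] and by Combettes and Hirstoaga [6]. Iusem and Sosa [11, Theorem 1] replaced monotonicity with two weaker conditions, called P4\* and P4• below. They obtained weak convergence when solutions exist and each $f(\cdot,y)$ is weakly upper semicontinuous.

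Once the iterates are known to exist, their behavior follows from a short classical argument. The depth of the theorem lies in the solvability of the subproblems. In [11] this is deduced from an existence theorem of Iusem, Kassay and Sosa [10], which rests on Ky Fan's lemma [8] and hence on Brouwer's theorem. It can also be deduced from the existence theory of Blum and Oettli [2], or from the work of Boţ and Grad [3] on maximal monotonicity of bifunctions.

Our contribution is a direct proof of this solvability, given in Proposition 3. The only outside result it uses is the projection theorem. The closest earlier work is [3], together with that of Burachik and Svaiter [5]: the function we minimize is a variant of a function in [3], and minimizing such functions is the idea of [5].

Section 2 proves that the subproblems are solvable. Section 3 proves the theorem of Iusem and Sosa under its original hypotheses, and also their second convergence theorem. Section 4 compares the argument with the earlier ones.

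## 2 Preliminary results

We keep the labels of [11] for the monotonicity conditions. In each of them, $x$ and $y$ range over $K$.

**P4** (monotonicity): $f(x,y)+f(y,x)\le0$.

**P4\*** (pseudomonotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.

**P4•** ($\theta$-undermonotonicity): $f(x,y)+f(y,x)\le\theta\|x-y\|^2$, for a fixed $\theta\ge0$.

We use the projection theorem in the following form. If $C$ is a nonempty closed convex subset of a Hilbert space, then for each point $a$ of the space there is $P_C(a)\in C$ such that
$$\langle P_C(a)-a,\;e-P_C(a)\rangle\ge0\qquad\forall e\in C.$$
In particular, $\|P_C(a)-e\|\le\|a-e\|$ for all $e\in C$.

The next two propositions are classical, and we prove them for completeness. The first is Minty's segment argument (see [12] and [2, Lemma 3]). The second is the existence of approximate subgradients.

**Proposition 1.** *Let $g$ satisfy P1–P3, and let $p\in K$. If $g(y,p)\le0$ for all $y\in K$, then $p\in S(g,K)$.*

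*Proof.* For $y\in K$ and $t\in(0,1)$, put $y_t=(1-t)p+ty$. By P1 and P3,
$$0=g(y_t,y_t)\le(1-t)g(y_t,p)+t\,g(y_t,y)\le t\,g(y_t,y).$$
So $g(y_t,y)\ge0$. Letting $t\to0$ and using P2, we get $g(p,y)\ge0$. ∎

**Proposition 2.** *Let $g$ satisfy P1 and P3. For every $z\in K$ and $\varepsilon>0$ there is $v\in H$ such that*
$$g(z,y)\ge2\langle v,y-z\rangle-\varepsilon\qquad\forall y\in K.$$

*Proof.* The epigraph $E\subset H\times\mathbb R$ of $g(z,\cdot)$ is nonempty, closed and convex, and does not contain $a=(z,-\varepsilon)$. Put $(u,s)=P_E(a)-a\ne0$. The projection inequality at $e=(y,g(z,y))$ gives
$$\langle u,y-z\rangle+s\,(g(z,y)+\varepsilon)\ge\|u\|^2+s^2>0\qquad\forall y\in K.$$
The choice $y=z$ shows that $s>0$. Take $v=-u/(2s)$. ∎

Given $\bar x\in H$ and $\gamma>0$, the regularized bifunction is
$$\tilde f(x,y)=f(x,y)+\gamma\langle x-\bar x,y-x\rangle .$$
The following statement is Proposition 3 of [11]. Its proof is the point of this paper.

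**Proposition 3.** *If $f$ satisfies P1–P3 and P4•, and $\gamma>\theta$, then $\mathrm{EP}(\tilde f,K)$ has exactly one solution.*

*Proof.* The bifunction $g=\tilde f/(\gamma-\theta)$ has the same solutions as $\tilde f$. It satisfies P1–P3, and P4• gives
$$g(x,y)+g(y,x)\le-\|x-y\|^2\qquad\forall x,y\in K.\tag{1}$$
If $x$ and $y$ are both solutions, the left side is nonnegative, so $x=y$.

For existence, define on $K\times H$ the possibly infinite function
$$\Phi(x,p)=\sup_{y\in K}\big\{g(y,x)+\|p-y\|^2\big\},$$
and let $m=\inf\Phi$.

*Step 1: three inequalities.* Taking $y=x$ in the supremum gives
$$\Phi(x,p)\ge\|p-x\|^2.\tag{2}$$
If $z,\varepsilon,v$ are as in Proposition 2, then by (1), for all $y\in K$,
$$g(y,z)\le\varepsilon-2\langle v,y-z\rangle-\|y-z\|^2=\varepsilon+\|v\|^2-\|z-v-y\|^2 .$$
That is,
$$\Phi(z,z-v)\le\varepsilon+\|v\|^2.\tag{3}$$
Thus $0\le m<\infty$. Finally, for $t\in(0,1)$ we have the identity
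$$\|(1-t)p+tq-y\|^2=(1-t)\|p-y\|^2+t\|q-y\|^2-t(1-t)\|p-q\|^2 .$$
Evaluate $\Phi$ at $(1-t)(x,p)+t(z,q)$, and use this identity and the convexity of $g(y,\cdot)$. For all $(x,p),(z,q)\in K\times H$ we obtain
$$m\le(1-t)\Phi(x,p)+t\,\Phi(z,q)-t(1-t)\|p-q\|^2.\tag{4}$$

*Step 2: a Cauchy sequence.* Choose $(x_n,p_n)\in K\times H$ with $\Phi(x_n,p_n)\to m$. Replacing $p_n$ by $P_K(p_n)$ does not increase $\Phi$, so we may assume that $p_n\in K$. By (4) with $t=1/2$,
$$\|p_n-p_j\|^2\le2\Phi(x_n,p_n)+2\Phi(x_j,p_j)-4m .$$
Hence $\{p_n\}$ is a Cauchy sequence, and it converges to some $z\in K$.

*Step 3: the infimum is zero.* Fix $\varepsilon>0$, and take $v$ from Proposition 2 at this point $z$. Apply (4) to $(x_n,p_n)$ and $(z,z-v)$, use (3), and let $n\to\infty$:
$$m\le(1-t)m+t\big(\varepsilon+\|v\|^2\big)-t(1-t)\|v\|^2 .$$
This says that $m\le\varepsilon+t\|v\|^2$. Letting $t\to0$ and then $\varepsilon\to0$, we get $m=0$.

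*Step 4: the limit is a solution.* By (2), $\|p_n-x_n\|\to0$, so $x_n\to z$. For every $y\in K$, P3 gives
$$g(y,z)\le\liminf_{n\to\infty} g(y,x_n)\le\lim_{n\to\infty}\Phi(x_n,p_n)=0 .$$
By Proposition 1, $z\in S(g,K)$. ∎

## 3 Convergence of the proximal point method

Let $f$ satisfy P1–P3 and P4•. Fix $\bar\gamma>\theta$, parameters $\gamma_k\in(\theta,\bar\gamma]$ and a starting point $x^0\in K$. The method of [11], called PPEP, takes as $x^{k+1}$ the point of $K$ such that
$$f(x^{k+1},y)+\gamma_k\langle x^{k+1}-x^k,\;y-x^{k+1}\rangle\ge0\qquad\forall y\in K.\tag{5}$$

The remaining argument is the usual one, also followed in [11]. It combines Fejér monotonicity with Opial's argument [14] for uniqueness of the weak cluster point.

**Theorem 1** (Iusem and Sosa). *Let $f$ satisfy P1–P3, P4\* and P4•, and suppose that $S(f,K)\neq\emptyset$. For every $x^0\in K$ and every $\{\gamma_k\}\subset(\theta,\bar\gamma]$, condition (5) defines a unique sequence $\{x^k\}\subset K$, and:*

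*i) $\{x^k\}$ is bounded and $\|x^{k+1}-x^k\|\to0$.*

*ii) $\{x^k\}$ is asymptotically solving, that is, $\liminf_{k\to\infty}f(x^k,y)\ge0$ for all $y\in K$.*

*iii) If every $f(\cdot,y)$, $y\in K$, is weakly upper semicontinuous, then $\{x^k\}$ converges weakly to a point of $S(f,K)$.*

*Proof.* Proposition 3, with $\bar x=x^k$ and $\gamma=\gamma_k$, shows that $x^{k+1}$ exists and is unique.

i) Let $x^*\in S(f,K)$. Then $f(x^*,x^{k+1})\ge0$, so $f(x^{k+1},x^*)\le0$ by P4\*. Since $\gamma_k>0$, (5) with $y=x^*$ yields
$$0\le2\langle x^{k+1}-x^k,x^*-x^{k+1}\rangle=\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2-\|x^{k+1}-x^k\|^2.\tag{6}$$
Thus $\{\|x^k-x^*\|\}$ is nonincreasing, hence convergent. So $\{x^k\}$ is bounded, and (6) forces $\|x^{k+1}-x^k\|\to0$.

ii) By (5),
$$f(x^{k+1},y)\ge-\bar\gamma\,\|x^{k+1}-x^k\|\,\|y-x^{k+1}\|,$$
and the right side tends to $0$ by (i).

iii) Let $u$ be the weak limit of a subsequence $\{x^{k_j}\}$. Closed convex sets are weakly closed, so $u\in K$. By weak upper semicontinuity and (ii),
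$$f(u,y)\ge\limsup_{j\to\infty} f(x^{k_j},y)\ge0\qquad\forall y\in K.$$
Hence every weak cluster point is a solution.

Now let $u$ and $w$ be weak cluster points. Since both are solutions, the proof of (i) shows that
$$2\langle x^k,u-w\rangle=\|x^k-w\|^2-\|x^k-u\|^2+\|u\|^2-\|w\|^2$$
converges. Computing the limit along the two subsequences gives $\langle u,u-w\rangle=\langle w,u-w\rangle$, so $u=w$. A bounded sequence in $H$ with at most one weak cluster point converges weakly, which completes the proof. ∎

Theorem 2 of [11] treats monotone bifunctions without weak upper semicontinuity. It assumes that each $f(x,\cdot)$ has a convex extension to an open set containing $K$, and its proof passes through a maximal monotone operator. It is known that the extension can be dispensed with (cf. [6]), and Proposition 1 gives the result at once.

**Theorem 2.** *Let $f$ satisfy P1–P4, and suppose that $S(f,K)\ne\emptyset$. For every $x^0\in K$ and every $\{\gamma_k\}\subset(0,\bar\gamma]$, the sequence defined by (5) converges weakly to a point of $S(f,K)$.*

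*Proof.* P4 implies P4\*, and also P4• with $\theta=0$, so items (i) and (ii) of Theorem 1 hold. Let $u$ be the weak limit of a subsequence $\{x^{k_j}\}$, and let $y\in K$. By P3, $f(y,\cdot)$ is weakly lower semicontinuous. Using P4 and (ii),
$$f(y,u)\le\liminf_{j\to\infty} f(y,x^{k_j})\le-\limsup_{j\to\infty} f(x^{k_j},y)\le0 .$$
By Proposition 1, $u\in S(f,K)$. The last paragraph of the proof of Theorem 1 now applies. ∎

Two hypotheses are used only in part. Condition P2 enters only through Proposition 1, so upper semicontinuity along segments would suffice. Condition P4\* serves only to ensure that $f(y,x^*)\le0$ for all $y\in K$ and $x^*\in S(f,K)$.

## 4 A comparison with earlier proofs

Since the argument of Section 3 is standard, the comparison concerns Proposition 3. The earlier proofs known to us are of two kinds.

The first kind uses an intersection theorem. One proves a finite intersection property, passes to the whole family by weak compactness, and handles an unbounded $K$ through a coercivity condition, which must then be verified for $\tilde f$. This is the route of [11] through [10], and of [6] through [2]. For monotone bifunctions the finite step can be done by a minimax or separation argument instead of Ky Fan's lemma, but the other steps remain.

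Our proof has none of these steps. It also avoids the point of the relative interior of $K$ used in [11] to verify coercivity. Such a point need not exist, as the nonnegative cone of $\ell^2$ shows.

Recently, Conger, Hoffmann and Savaré [7] solved a related one-step problem in metric spaces without compactness. They work with convexity along barycentric interpolations of arbitrarily many points, whereas (4) involves only two.

The second kind of proof uses convex representations of monotone operators, which originate with Fitzpatrick [9]. To a monotone bifunction $F$, Boţ and Grad [3] attach the function
$$\varphi_F(x,u)=\sup_{y\in K}\{F(y,x)+\langle u,y\rangle\},$$
called the Fitzpatrick transform in [1], and a second function obtained by conjugating $F(x,\cdot)$. They compute the conjugate of the second function and pass to its closed convex hull. They then apply a maximality criterion of the type proved by Burachik and Svaiter [5, Theorem 3.1]. Solvability of the regularized problem follows from the surjectivity established in the proof of that criterion, or from Minty's theorem [12].

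The proof in [5] minimizes a representing function plus a quadratic. It then uses the subdifferential sum rule, the Fenchel–Young equality and a lower bound on the conjugate. Simons and Zălinescu [16] gave a related proof of the surjectivity theorem for maximal monotone operators.

Our function comes from this circle of ideas. With $g$ as in (1), the bifunction $F(x,y)=g(x,y)-\langle x,y-x\rangle$ is monotone, and expanding the square gives
$$\Phi(x,p)=\varphi_F(x,x-2p)+\|p\|^2 .$$
Under this change of variables, (2) and (3) correspond to the elementary bounds in [3, Lemma 6].

What we have not found in earlier work is the shortcut in Steps 2 and 3. The second components of a minimizing sequence can be kept in $K$, so their limit $z$ is admissible as a *first* argument of $\Phi$. Comparison with the point $(z,z-v)$ then gives $m=0$, because the cost $t\|v\|^2$ from (3) is cancelled to first order by the gain $t(1-t)\|v\|^2$ from (4). In effect, we take a subgradient step in one variable and average in the other, as in Bruck's ergodic iteration [4].

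This one comparison replaces the second function, its convex hull, the conjugates, the sum rule and the passage through operators. We do not even need to know beforehand that $\Phi$ attains its infimum.
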